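# A short proof of greedy Benders cut generation for first-choice product line optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mišić (2019) solve the first-choice product line design problem by Benders decomposition. Their method rests on the theorem that, at every fractional product line, a two-phase greedy algorithm solves both the subproblem of a customer type and its dual. We give a short, self-contained proof of this theorem for the same algorithm, with the same tie-breaking rules. Once the order of the profits is fixed, the dual output is linear in the profits, so it is enough to treat profits that are zero or one. For such profits, the output simply covers the profitable options by disjoint tight constraints. We also derive their comparison of formulations, and their integrality result for one customer type without side constraints, from a single rounding argument.

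*Key words:* product line design; first-choice models; Benders decomposition; greedy algorithms.

## 1. Introduction

A firm that designs a product line must choose which candidate products to sell, knowing that each customer will take the available option that she ranks highest. Bertsimas and Mišić (2019), henceforth BM, model this decision as a mixed-integer optimization problem and solve large instances by Benders decomposition. To generate a cut at a fractional solution, one must solve the dual of a linear optimization (LO) problem for one customer type. The central technical result of BM, their Theorem 2, is that a greedy algorithm does so.

The difficulty lies in the dual phase of the algorithm. It defines the dual variables by successive subtractions, so even their signs are not evident. BM verify feasibility and complementary slackness one family of conditions at a time, using two auxiliary observations and eleven labelled cases.

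We make two contributions.

1. **A short proof that the greedy algorithm is correct.** This is our main purpose. We reduce the theorem to zero–one profits, for which the dual output can be written down directly. Feasibility and optimality then take one line each, and the only outside fact used is weak LO duality. The proof covers every ranking, every fractional product line and all real profits, including ties.

2. **One argument for the results on formulation strength.** We round a fractional solution for one customer type to a random integer solution with the same mean. This gives all three containments in Theorem 1 of BM, under their assumption that utilities are nonnegative and consistent with the rankings. It also gives their Proposition 4, on integrality for one type without side constraints. The original containment proofs are already elementary, so the saving here lies mainly in avoiding the total unimodularity argument for integrality.

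Section 2 discusses earlier work. Section 3 describes and compares the formulations. Section 4 presents the greedy algorithm and the main theorem, and Section 5 concludes. Theorems 1 and 2 carry the same numbers as in BM. Complete proofs are in the companion that follows the references.

## 2. Literature review

Integer formulations of the first-choice problem were proposed by McBride and Zufryden (1988) and Belloni et al. (2008), and strengthened by BM. Several later papers study the Benders subproblem of BM. Akchen and Mišić (2021) extend the primal and dual greedy procedures from rankings to decision trees. Zhang et al. (2024) derive analytical cuts for the same subproblem in a sampling framework. Khalid and Sturt (2025) transform the dual into a separable convex problem with chain constraints, which leads to a different and faster algorithm. Our concern is the correctness of the original algorithm, and we claim no gain in running time.

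The subproblem also belongs to an older literature on greedy algorithms. Its inequalities define a polymatroid, so optimality of the primal greedy solution can be deduced from Edmonds (1970). That route requires establishing the polymatroid property. It also yields multipliers for rank inequalities, which must still be related to the multipliers that BM compute. Greedy methods for broader classes of primal–dual pairs are developed by Hoffman et al. (1985) and Faigle and Peis (2010). We use none of these results.

We do borrow several ideas. Writing an objective as a combination of indicators of its level sets is classical (Edmonds 1970, Lovász 1983), as is proving integrality by randomized rounding (Bertsimas et al. 1999). Our argument for primal feasibility condenses that of BM. The fact that the algorithm selects successively larger constraints is part of their Observation 1, and we prove it again. What we add is to apply the level-set decomposition to the *output of the dual procedure*, viewed as a linear map of the profits. To our knowledge, the theorem has not been proved in this way before.

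## 3. Model

### 3.1. Background

Let $N=\{0,1,\dots,n\}$ be the set of options, where $0$ stands for no purchase. A customer type is a strict ranking of $N$, and we write $i\prec j$ when $i$ is preferred to $j$. The *tail* of $i$ is
$$T_i=\{j\in N: i\prec j\}.$$
For $S\subseteq N$, we write $v(S)=\sum_{j\in S}v_j$ and let $\mathbf 1_S$ be the indicator vector of $S$.

A *fractional product line* is a vector $\mathbf x\in[0,1]^N$ with $x_0=1$. BM link it to the choice vector $\mathbf y$ of a customer type through the constraints
$$y(N)=1, \tag{1a}$$
$$0\le y_j\le x_j,\qquad j\in N, \tag{1b}$$
$$y(T_i)\le 1-x_i,\qquad i\in N. \tag{1c}$$
With $K$ types, the feasible region $\mathcal F_{BM}$ of their LO relaxation consists of all $(\mathbf x,\mathbf y^1,\dots,\mathbf y^K)$ such that $\mathbf x$ is a fractional product line obeying given side constraints $\mathbf C\mathbf x\le\mathbf d$, and each $\mathbf y^k$ satisfies (1) for the $k$th ranking.

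### 3.2. Alternate formulations

Two of the alternate formulations assign a utility $u_j$ to each option, separately for each type.

**Assumption 1.** *For each type, the utilities are nonnegative, and $u_i>u_j$ whenever $i\prec j$.*

Let $L=\min_j u_j$ and $U=\max_j u_j$. The regions $\mathcal F_{BFSS}$ (Belloni et al. 2008), $\mathcal F_{Utility}$ (BM) and $\mathcal F_{MZ}$ (McBride and Zufryden 1988) are obtained by replacing (1c), for each type, with (2), (3) and (4), respectively:
$$y_j\le 1-x_i,\qquad i\in N,\ j\in T_i\setminus\{0\}, \tag{2}$$
$$\sum_{j\in N}u_jy_j\ge (u_i-L)x_i+L,\qquad i\in N, \tag{3}$$
$$u_ix_i\ge u_jx_j-U(1-y_i),\qquad i,j\in N,\ i\ne j. \tag{4}$$

### 3.3. Theoretical comparison of formulations

Call $(\mathbf 1_S,\mathbf 1_{\{J\}})$ a *first-choice pair* if $0\in S\subseteq N$ and $J$ is the most preferred option in $S$.

**Proposition 1** (BM, Proposition 4). *Fix one ranking. If $\mathbf x$ is a fractional product line and $\mathbf y$ satisfies (1), then $(\mathbf x,\mathbf y)$ is a convex combination of first-choice pairs. In particular, $\mathcal F_{BM}$ is integral when $K=1$ and there are no side constraints.*

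The proof (Section EC.1.1) draws the customer's choice first and then builds a product line around it. As a consequence, (1) implies every linear inequality that holds at all first-choice pairs. This yields the following comparison (Section EC.1.2).

**Theorem 1** (BM, Theorem 1). *Under Assumption 1, for any $K$ and any side constraints, $\mathcal F_{BM}$ is contained in each of $\mathcal F_{BFSS}$, $\mathcal F_{Utility}$ and $\mathcal F_{MZ}$.*

## 4. Benders cuts via the greedy algorithm

### 4.1. The subproblem and the algorithm

Fix a ranking, a fractional product line $\mathbf x$ and profits $\boldsymbol\pi\in\mathbb R^N$. The primal subproblem is
$$G(\mathbf x)=\max\{\boldsymbol\pi^T\mathbf y:\ \mathbf y\text{ satisfies (1)}\}, \tag{5}$$
and its dual is
$$\begin{aligned}
\text{minimize}\quad&\gamma+\sum_{j\in N}\alpha_jx_j+\sum_{i\in N}\beta_i(1-x_i)\\
\text{subject to}\quad&\gamma+\alpha_j+\sum_{i\in N:\,i\prec j}\beta_i\ge\pi_j,\qquad j\in N,\\
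&\boldsymbol\alpha,\boldsymbol\beta\ge\mathbf 0.
\end{aligned} \tag{6}$$

Let $\tau(0),\dots,\tau(n)$ list the options in nonincreasing order of profit. The two phases of the BM algorithm are as follows. A minimum over the empty set is $+\infty$.

> **Algorithm 1 (primal phase).** Start with $\mathbf y=\mathbf 0$, $A=B_{main}=\emptyset$ and $C=\tau(n)$. For $s=0,\dots,n$, visit $j=\tau(s)$:
>
> 1. Compute $q_1=x_j$, $\ q_2=\min_{i\in N:\,i\prec j}\{1-x_i-y(T_i)\}$ and $q_3=1-y(N)$. Set $y_j=\min\{q_1,q_2,q_3\}$.
> 2. If $y_j=q_3$ (*C event*), set $C=j$ and stop.
> 3. Otherwise, if $y_j=q_2$ (*B event*), let $i^*$ be the most preferred minimizer in $q_2$. If $i^*\notin B_{main}$, add it to $B_{main}$ and set $f(i^*)=j$.
> 4. Otherwise (*A event*), add $j$ to $A$.

> **Algorithm 2 (dual phase).** Start with $\boldsymbol\alpha=\boldsymbol\beta=\mathbf 0$.
>
> 1. Set $\gamma=\pi_C$.
> 2. For $i\in B_{main}$, from most to least preferred, set $\beta_i=\pi_{f(i)}-\gamma-\sum_{h\in N:\,h\prec i}\beta_h$.
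> 3. For $j\in A$, set $\alpha_j=\pi_j-\gamma-\sum_{h\in N:\,h\prec j}\beta_h$.

### 4.2. Correctness of the algorithm

We can now state the main result.

**Theorem 2** (BM, Theorem 2). *Take any ranking, any $\mathbf x\in[0,1]^N$ with $x_0=1$, any $\boldsymbol\pi\in\mathbb R^N$, and any ordering $\tau$ with $\pi_{\tau(0)}\ge\dots\ge\pi_{\tau(n)}$. Then:*

- *the output $\mathbf y$ of Algorithm 1 is feasible for (5);*
- *the output $(\boldsymbol\alpha,\boldsymbol\beta,\gamma)$ of Algorithm 2 is feasible for (6); and*
- *both outputs are optimal.*

BM adopt the conventions $\pi_0=0$ and $\tau(n)=0$, neither of which is needed here.

The proof (Section EC.1.3) starts from the identity
$$\boldsymbol\pi=\pi_{\tau(n)}\mathbf 1_N+\sum_{s=0}^{n-1}w_s\mathbf 1_{S_s}, \tag{7}$$
where $S_s=\{\tau(0),\dots,\tau(s)\}$ and $w_s=\pi_{\tau(s)}-\pi_{\tau(s+1)}\ge0$. Since Algorithm 2 is linear in the profits, we may run it on each term separately. On $\mathbf 1_{S_s}$, it puts multiplier one on the last tail $T$ selected by iteration $s$, and on each option of $S_s\setminus T$. Here a B event selects $T_{i^*}$ and a C event selects $N$.

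The same argument gives the value of the subproblem explicitly, in the form familiar from polymatroid theory (Section EC.1.4).

**Corollary 1.** *Under the hypotheses of Theorem 2,*
$$G(\mathbf x)=\pi_{\tau(n)}+\sum_{s=0}^{n-1}w_s\min\Big\{1,\ \min_{i\in N}\big[1-x_i+x(S_s\setminus T_i)\big]\Big\}.$$

**Example 1.** We illustrate the decomposition on Example 1 of BM. The ranking is $1\prec2\prec3\prec4\prec5\prec0\prec6\prec7\prec8\prec9$, with $\pi_0=0$ and
$$(x_1,\dots,x_9)=(.35,.20,.35,.25,.15,.45,.50,.50,.05),$$
$$(\pi_1,\dots,\pi_9)=(11,32,71,59,90,50,81,95,85).$$
The options are visited in the order $8,5,9,7,3,4,6,2,1$.

| $s$ | $T$ | $S_s\setminus T$ | Zero–one dual objective | Value | Sum of $w_s$ |
|---|---|---|---|---|---|
| 0 | $T_0$ | $\emptyset$ | $1-x_0$ | 0 | 5 |
| 1–3 | $T_0$ | $\{5\}$ | $(1-x_0)+x_5$ | 0.15 | 19 |
| 4 | $T_0$ | $\{3,5\}$ | $(1-x_0)+x_3+x_5$ | 0.50 | 12 |
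| 5–7 | $T_1$ | $\emptyset$ | $1-x_1$ | 0.65 | 48 |
| 8 | $N$ | $\emptyset$ | $1$ | 1 | 11 |

Adding the rows with these weights gives $\beta_0=36$, $\beta_1=48$, $\alpha_3=12$, $\alpha_5=31$ and $\gamma=11$, with value $51.05$. This is the solution reported by BM.

## 5. Conclusions

The cut produced by the greedy algorithm of BM is a constant plus a nonnegative combination of zero–one cuts, one for each profit level. Each of these covers the options at or above that level by at most one tight tail and some tight upper bounds. This structure accounts for dual feasibility and optimality at once, and it replaces the case analysis of the original proof.

---

# Electronic companion

## EC.1. Proofs

The proof of Theorem 2 is independent of Sections EC.1.1 and EC.1.2.

### EC.1.1. Proof of Proposition 1

Let $m_i=\sum_{j\prec i}y_j$. Constraints (1) give $y_i\le x_i\le 1-y(T_i)=y_i+m_i$, so $x_i=y_i+p_im_i$ for some $p_i\in[0,1]$.

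Draw an option $J$ from the distribution $\mathbf y$. Form $S$ by taking $J$ and adding each $i\in T_J$ independently with probability $p_i$. Then $J$ is the most preferred option in $S$, and
$$\mathbb P(i\in S)=\mathbb P(J=i)+p_i\,\mathbb P(J\prec i)=y_i+p_im_i=x_i.$$
In particular, $0\in S$ with probability one. Thus $(\mathbf 1_S,\mathbf 1_{\{J\}})$ is a random first-choice pair with mean $(\mathbf x,\mathbf y)$. Every first-choice pair satisfies (1), so the integrality statement follows. $\square$

### EC.1.2. Proof of Theorem 1

The side constraints, (1a) and (1b) are common to all four regions. Each of (2)–(4) is linear and involves a single type, so by Proposition 1 it suffices to check it at a first-choice pair $(\mathbf 1_S,\mathbf 1_{\{J\}})$.

Inequality (2) holds because $i\in S$ and $i\prec j$ force $j\ne J$. Inequality (3) reads $u_J\ge u_i$ if $i\in S$, and $u_J\ge L$ otherwise. Inequality (4) reads $u_J\ge u_jx_j$ if $i=J$, and otherwise its right side is at most zero while its left side is at least zero. All of these hold under Assumption 1. $\square$

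### EC.1.3. Proof of Theorem 2

We treat the unit sum as one more tail constraint. Introduce an index $\bot$, which is not an option, and put
$$T_\bot=N,\qquad x_\bot=0,\qquad \beta_\bot=\gamma,\qquad f(\bot)=C.$$
The tails $T_i$, $i\in N\cup\{\bot\}$, are strictly nested. We call $1-x_i$ the *capacity* of $T_i$ and $\beta_i$ its *multiplier*. A tail is *tight* when $y(T_i)$ equals its capacity.

Algorithm 1 starts from zero and raises each visited $y_j$ as far as $x_j$ and the capacities allow. Hence (1b) and all capacity constraints hold throughout, and a tight tail stays tight. The three events amount to one rule:

> **(R)** If, once $y_j$ is set, $j$ lies in no tight tail, then $y_j=x_j$ and $j$ joins $A$. Otherwise the algorithm *selects* the largest tight tail, which contains $j$.

Indeed, a C event selects $T_\bot$, and a B event selects $T_{i^*}$, where the most preferred minimizer has the largest tail. Since tight tails stay tight, each selected tail contains all those selected earlier. For a selected tail $T_i$, the option $f(i)$ is the one at whose visit it was first selected.

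**Step 1: Primal feasibility.** The tail $T_0$ has capacity zero, so at termination there is a largest tight tail $T_i$. Suppose $i\neq\bot$. Then no C event occurred, so option $i$ was visited. It lies in no tight tail, so $y_i=x_i$ by (R). But then
$$y(N)\ge y_i+y(T_i)=1,$$
so $T_\bot$ is tight, a contradiction. Thus $y(N)=1$, the vector $\mathbf y$ is feasible, and the run ends by selecting $T_\bot$.

**Step 2: Reduction to zero–one profits.** Algorithm 1 depends on the profits only through $\tau$. Keep $\tau$, and hence the whole run, fixed. The output of Algorithm 2 is then a linear function of $\boldsymbol\pi\in\mathbb R^N$.

Call $\boldsymbol\pi$ *good* if this output is feasible for (6) and has objective value $\boldsymbol\pi^T\mathbf y$. By weak duality, it is enough to show that the given profit vector is good. The defining conditions are homogeneous linear equations and inequalities in $\boldsymbol\pi$, so nonnegative combinations of good vectors are good. Every constant vector $c\mathbf 1_N$, $c\in\mathbb R$, is good, since it gives $\boldsymbol\alpha=\boldsymbol\beta=\mathbf 0$ and $\gamma=c$. By (7), it remains to show that $\boldsymbol\pi=\mathbf 1_S$ is good for each $S=S_s$.

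**Step 3: Zero–one profits.** Pause Algorithm 1 after iteration $s$, or at termination if that comes first. Let $T$ be the last tail selected so far, and let $b$ be its capacity. If none has been selected, put $T=\emptyset$ and $b=0$. Then
$$S\setminus T\subseteq A\qquad\text{and}\qquad A\cap T\subseteq S. \tag{EC.1}$$
For the first inclusion, an option of $S\setminus A$ either lies in a tail selected before the pause, and hence in $T$, or was never visited, in which case $T=N$. For the second, (R) prevents any option of $T$ from joining $A$ after the pause.

Now run Algorithm 2 on $\boldsymbol\pi=\mathbf 1_S$. It passes through the selected tails $T_i$ from largest to smallest, making the running total of the multipliers equal to $\pi_{f(i)}$. This number is $0$ for the tails first selected after the pause, which come first. It is $1$ for the rest, of which $T$ is the largest. So $T$, if a tail was selected before the pause, gets multiplier one, and all other tails get zero.

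The last line of Algorithm 2 therefore sets $\alpha_j=(\mathbf 1_S-\mathbf 1_T)_j$ for $j\in A$. By (EC.1), this means $\boldsymbol\alpha=\mathbf 1_{S\setminus T}$.

The output is nonnegative, and the remaining constraints of (6) read $\mathbf 1_T+\mathbf 1_{S\setminus T}\ge\mathbf 1_S$, which is true. Its objective value is
$$b+x(S\setminus T)=y(S\cap T)+y(S\setminus T)=y(S)=\boldsymbol\pi^T\mathbf y. \tag{EC.2}$$
Here $b=y(S\cap T)$ because $T$ carried mass $b$ at the pause, when the coordinates in $S$ had their final values and all others were zero. Also $x_j=y_j$ on $S\setminus T\subseteq A$. Hence $\mathbf 1_S$ is good. $\square$

### EC.1.4. Proof of Corollary 1

By Theorem 2 and (7), $G(\mathbf x)=\pi_{\tau(n)}+\sum_{s=0}^{n-1} w_s\,y(S_s)$. By (1), every expression inside the $s$th minimum is an upper bound on $y(S_s)$. If a tail has been selected by iteration $s$, then (EC.2) shows that one of these bounds is attained. If none has, then (EC.2) gives $y(S_s)=x(S_s)\ge x(S_s\setminus T_0)$, so the bound with $i=0$ is attained. $\square$
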